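# A Median Proof of Global Convergence for the Simplified Dual Neural Network With Its KWTA Application

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu and Wang's simplified dual neural network solves strictly convex quadratic programs with one neuron per inequality constraint. For a feasible program with constant data and independent equality constraints, their main theorem says that the network is Lyapunov stable and globally convergent, with the optimal solution as its limiting output. A short proof is given here. It rests on the observation that the velocity of each neuron is, up to a constant factor, the median of three numbers. Neither the projection inequality nor the invariance principle is used. The equilibrium need not be unique, a case that the original argument leaves open and that occurs in the k-winners-take-all (KWTA) application.**

***Index Terms*—Global convergence, k-winners-take-all (KWTA), median, quadratic programming, recurrent neural networks.**

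## I. Introduction

Quadratic programs that must be solved online, as in robot control and signal processing, can be handed to a circuit whose steady state encodes the solution. This approach was developed by Tank and Hopfield [1] and led to penalty networks [2], primal-dual networks [3], and dual networks [4]. The simplified dual neural network of Liu and Wang [5] eliminates the equality multipliers in advance and keeps only the inequality multipliers as its state. Their main result [5, Theorems 1 and 2] is that, for a feasible strictly convex program, the network is stable, every trajectory tends to an equilibrium, and the output there is optimal.

The proof in [5] establishes the semidefiniteness of a matrix $K$ through two lemmas, using a spectral decomposition and a basis completion. It then converts the equilibrium equation to a variational inequality and adds the projection inequality, which shows that a quadratic Lyapunov function does not increase. This estimate is of the type introduced by He [6]. Convergence rests on the assertion, made after (24) in [5], that the derivative vanishes only at the chosen equilibrium. The assertion fails whenever there is a second equilibrium. The customary completion for projection networks (see, e.g., [7], [8]) applies LaSalle's invariance principle and then recenters the Lyapunov function at a limit point. This gives the simplest complete earlier proof known to us.

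Other routes pass through more general theories. The network can be rewritten as the proximal gradient flow of a nonsmooth dual problem. Abbas and Attouch [9], extending work of Antipin [10] and Bolte [11], prove convergence of such flows by subdifferential calculus. The argument through averaged operators [12, Theorems 5 and 11] has a step-size restriction, which here reads $\|K\|<2$. For singular $K$, the contraction analysis of [13] gives nonexpansiveness, which alone does not imply convergence. The recent diagonal stability criterion of [14] requires $K$ to be nonsingular.

The present proof uses an order property in place of convex analysis: if three numbers are shifted, their median moves by an amount between the smallest and the largest shift. This fact yields both the Lyapunov estimate and the optimality of the output. Convergence follows by minimizing the speed over the closure of the trajectory, and a one-line identity replaces the two matrix lemmas.

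The contribution is this shorter route, and its ingredients are classical. The Lyapunov function and the estimate it satisfies are those of [5], [6]. The median formula for box constraints is standard [15]. The order argument is of the kind used by Crandall and Tartar [16], and recentering is the usual Fejér argument [17, Ch. 5].

Section II puts the network in median form. Section III proves the main result and adds a convergence rate. Section IV treats the KWTA network, and Section V closes the paper.

## II. Model Description

Consider the program

$$
\begin{aligned}
&\text{minimize} && f(x)=\tfrac12x^TWx+c^Tx\\
&\text{subject to} && Ax=b,\qquad l\le Ex\le h
\end{aligned}
\tag{1}
$$

where $W\in\mathbb R^{n\times n}$ is symmetric and positive definite, $A\in\mathbb R^{m\times n}$ has rank $m$, and $E\in\mathbb R^{p\times n}$ is arbitrary. The values $l_i=-\infty$, $h_i=+\infty$, and $l_i=h_i$ are allowed. Throughout, the data are constant in time and (1) is feasible. Both assumptions are implicit in the theorems of [5].

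For given $u\in\mathbb R^p$, the linear system

$$
Wx+c=A^Ty+E^Tu,\qquad Ax=b \tag{2}
$$

has a unique solution $(x,y)$. Solving the first equation for $x$ and substituting into the second gives $x=ME^Tu+s$, where

$$
G=(AW^{-1}A^T)^{-1},\qquad M=W^{-1}-W^{-1}A^TGAW^{-1},\qquad s=W^{-1}A^TGb-Mc .
$$

Let $\operatorname{med}$ denote the middle one of three extended real numbers, and let $g$ be the saturation function $g_i(z)=\operatorname{med}(l_i,z_i,h_i)$. With $\epsilon>0$, the network of [5] consists of:

- state equation

$$
\epsilon\frac{du}{dt}=-F(u),\qquad F(u):=Ex(u)-g\big(Ex(u)-u\big) \tag{3}
$$

- output equation

$$
x(u)=ME^Tu+s. \tag{4}
$$

Since $F$ is globally Lipschitz, each initial state determines a unique trajectory for all $t\ge0$.

Put $\phi(\xi,u):=\xi-g(\xi-u)$, so that $F(u)=\phi(Ex(u),u)$. Subtracting three numbers from $\xi_i$ keeps the middle one in the middle. Hence

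$$
\phi_i(\xi,u)=\operatorname{med}(\xi_i-h_i,\;u_i,\;\xi_i-l_i). \tag{5}
$$

As in [5], an equilibrium is supplied by the Karush–Kuhn–Tucker theorem. Program (1) has a minimizer $x$, because $f$ is coercive and the feasible set is closed and nonempty. For affine constraints the theorem needs no constraint qualification [18, Corollary 28.2.2 and Theorem 28.3]. It gives $y$ and $u$ satisfying (2), with $(Ex)_i=l_i$ whenever $u_i>0$ and $(Ex)_i=h_i$ whenever $u_i<0$. Thus $x=x(u)$, and $F(u)=0$ by (5). No other result from optimization theory is used.

## III. Convergence Analysis

Write $K=EME^T$, and let $\|\cdot\|$ be the Euclidean norm. The proof needs two short lemmas.

*Lemma 1:* Let $\phi(\xi^*,u^*)=0$ and $r=\phi(\xi,u)$. Then each $r_i$ lies between $u_i-u_i^*$ and $\xi_i-\xi_i^*$. Consequently,

$$
\big[r-(u-u^*)\big]^T\big[r-(\xi-\xi^*)\big]\le0. \tag{6}
$$

*Proof:* In passing from $(\xi^*,u^*)$ to $(\xi,u)$, each entry of the median (5) is shifted by $u_i-u_i^*$ or by $\xi_i-\xi_i^*$. A median is nondecreasing in its entries and commutes with a common shift, also when some entries are infinite. It therefore moves by at least the smaller shift and at most the larger. So every term of the inner product (6) is nonpositive. □

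*Remark 1:* Lemma 1 is an order-theoretic form of the familiar sector condition on $g$.

*Lemma 2:* $K$ is symmetric and positive semidefinite.

*Proof:* $M$ is symmetric and $MA^T=0$, so $MWM=M(I-A^TGAW^{-1})=M$. Thus $K=(ME^T)^TW(ME^T)$. □

In particular, $P:=I+K$ defines a norm $\|w\|_P=(w^TPw)^{1/2}$.

*Theorem 1:* Under the assumptions of Section II, every equilibrium of (3) is stable in the sense of Lyapunov, and every trajectory converges to an equilibrium.

*Proof:* Let $u^*$ be any equilibrium and $w=u-u^*$. Since $Ex(u)-Ex(u^*)=Kw$, Lemma 1 gives $(F(u)-w)^T(F(u)-Kw)\le0$. Expanding this and using Lemma 2, we obtain along any trajectory

$$
\frac\epsilon2\,\frac{d}{dt}\|u-u^*\|_P^2=-F(u)^T(w+Kw)\le-\|F(u)\|^2-w^TKw\le-\|F(u)\|^2. \tag{7}
$$

So the $P$-distance to each equilibrium is nonincreasing. This proves stability, and it shows that the closure $C$ of $\{u(t):t\ge0\}$ is compact.

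Let $\bar u$ minimize $\|F\|$ on $C$. By (7), the nonnegative quantity $\frac\epsilon2\|u(t)-u^*\|_P^2$ decreases forever at a rate of at least $\|F(\bar u)\|^2$. Hence $F(\bar u)=0$. Thus $\bar u$ is an equilibrium, and $\|u(t)-\bar u\|_P$ is nonincreasing. Its infimum is zero because $\bar u\in C$. Therefore $u(t)\to\bar u$. □

*Theorem 2:* Under the same assumptions, $x^*=x(u^*)$ is the unique optimal solution of (1) for every equilibrium $u^*$. The output converges to this solution from every initial state.

*Proof:* The point $x^*$ is feasible, since $Ax^*=b$ and $Ex^*=g(Ex^*-u^*)$. Let $x^*+\Delta$ be any other feasible point. Then $\phi(E(x^*+\Delta),0)=0$, so (6), with $\xi^*=Ex^*$, reads $u^{*T}E\Delta\ge0$. By (2) and $A\Delta=0$,

$$
f(x^*+\Delta)-f(x^*)=u^{*T}E\Delta+\tfrac12\Delta^TW\Delta>0 .
$$

The last assertion follows from Theorem 1 and the continuity of (4). □

This completes the proof of the main result of [5]. Table I lists what has been replaced.

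**TABLE I. Ingredients of the Convergence Proofs**

| Step | Proof in [5], completed in the customary way | Present proof |
|---|---|---|
| An equilibrium exists | KKT theorem | KKT theorem |
| $K$ is semidefinite | Spectral theorem, basis completion, block inversion | $MWM=M$ |
| Estimate (7) | Variational inequality by three cases, plus the projection inequality | Lemma 1 |
| The trajectory converges | Invariance principle, subsequence, recentering | Minimum on a compact set, recentering |
| The output is optimal | Recovery of the KKT system, plus its sufficiency | Lemma 1 again |

The median form also gives a rate, which is not part of the result in [5] and is not needed above. Rates of this kind usually come from polyhedral error bounds [19]. The proof below uses local homogeneity instead, an idea that appears in Lins's treatment of piecewise affine iterations [20].

*Theorem 3:* Under the same assumptions, let $u(t)$ be a trajectory with limit $\bar u$. There are $\gamma,\lambda>0$, which may depend on the trajectory, such that $\|u(t)-\bar u\|_P\le\gamma \exp(-\lambda t/\epsilon)$ for all $t\ge0$.

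*Proof:* Consider the three entries of the median $F_i(u)$, which vanishes at $\bar u$. An entry that is positive at $\bar u$ stays strictly above the median nearby, so it can be replaced there by $+\infty$. Likewise, a negative entry can be replaced by $-\infty$. The remaining entries are linear in $u-\bar u$. Hence, for some $\rho>0$,

$$
F(\bar u+\theta w)=\theta F(\bar u+w)\qquad\text{for } 0<\theta\le1,\quad w\in S:=\{w:\|w\|_P=\rho\}. \tag{8}
$$

Define

$$
Z=\{w\in S:F(\bar u+w)=0\},\qquad S_0=\{w\in S:\|w-w'\|_P\ge\rho\ \text{ for all } w'\in Z\}.
$$

The set $S_0$ is compact and disjoint from $Z$. So there is $\mu>0$ with $\|F(\bar u+w)\|\ge\mu\rho$ on $S_0$.

For large $t$ with $u(t)\ne\bar u$, write $u(t)=\bar u+\theta w$ with $w\in S$ and $0<\theta\le1$. If $w'\in Z$, then $\bar u+\theta w'$ is an equilibrium by (8). By (7), it is at least as far from $u(t)$ as from the limit $\bar u$, that is, $\theta\|w-w'\|_P\ge\theta\rho$. Thus $w\in S_0$, and (8) gives

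$$
\|F(u(t))\|\ge\mu\|u(t)-\bar u\|_P .
$$

This also holds when $u(t)=\bar u$. Insert it into (7) with $u^*=\bar u$ and integrate. The claim follows with $\lambda=\mu^2$, after enlarging $\gamma$ to cover the initial time interval. □

## IV. KWTA Application

The KWTA operation marks the $k$ largest of $n$ inputs $v_1,\dots,v_n$, where $1\le k<n$. Let $\tilde v_j$ be the $j$th largest input, and assume $\tilde v_k>\tilde v_{k+1}$. Let $\chi\in\{0,1\}^n$ be the indicator vector of the $k$ largest inputs, and let $e=[1,\dots,1]^T$.

### A. Network and Equilibria

For $\alpha>0$, apply the network (3), (4) to

$$
\begin{aligned}
&\text{minimize} && \tfrac\alpha2x^Tx-v^Tx\\
&\text{subject to} && e^Tx=k,\qquad 0\le x\le e.
\end{aligned}
\tag{9}
$$

In terms of the parameter $a$ of [5], program (35) there has $\alpha=2a$, while network (47) there is written with $\alpha=a$. The next statement covers both.

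*Theorem 4:* The output of the network for (9) converges to $\chi$ if and only if $\tilde v_k-\tilde v_{k+1}\ge\alpha$. In that case, the equilibria are exactly the points

$$
u=\alpha\chi-v+\theta e,\qquad \tilde v_{k+1}\le\theta\le\tilde v_k-\alpha. \tag{10}
$$

*Proof:* By (2), $x(u)=\chi$ exactly when $u=\alpha\chi-v+\theta e$ for some real $\theta$. For such $u$, (5) gives $F_i(u)=\operatorname{med}(0,u_i,1)$ if $\chi_i=1$, and $F_i(u)=\operatorname{med}(-1,u_i,0)$ if $\chi_i=0$. So $F(u)=0$ means that $u_i\le0$ for the winners and $u_i\ge0$ for the losers. These conditions are the bounds on $\theta$ in (10). By Theorem 2, all equilibria have the same output, and every output trajectory tends to it. Both assertions follow. □

### B. Example

Example 1 of [5] has $n=5$, $k=2$, $v_i=i$, and $a=0.25$. With either $\alpha=a$ or $\alpha=2a$, the output tends to $[0,0,0,1,1]^T$, and the equilibria fill the segment

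$$
[\theta-1,\ \theta-2,\ \theta-3,\ \theta+\alpha-4,\ \theta+\alpha-5]^T,\qquad 3\le\theta\le4-\alpha .
$$

The derivative in (7) vanishes on this whole segment, and no single equilibrium attracts all trajectories. A proof of Theorem 1 must therefore let the limit depend on the initial state, as the choice of $\bar u$ does.

## V. Concluding Remarks

For a feasible strictly convex quadratic program with constant data and independent equality constraints, the stability, global convergence, and optimality of the simplified dual neural network follow from an order property of the median, the identity $MWM=M$, and compactness. The KKT theorem serves only to provide one equilibrium. The inequality constraints may be redundant or one-sided, and no bound on $\|K\|$ is needed. The median form also shows that each trajectory converges exponentially, and it identifies all equilibria of the KWTA network when the input gap is at least $\alpha$.
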